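# How Many Proper Losses Determine the AUC of a Calibrated Scorer?

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) of a calibrated scorer is an affine function of its risk under a proper loss, but that loss depends on the scorer. We determine how far this dependence can be removed. Suppose that the base rate is known, and that we are told the exact risks of a calibrated scorer under $m$ proper losses of our choice. If the losses are fixed in advance, the best worst-case error in estimating the AUC is $\Theta(m^{-3/2})$. An explicit family attains this rate, whereas fixed cost-sensitive losses cannot beat order $1/m$. If the losses are chosen either adaptively or at random, the best worst-case root mean square error is $\Theta(m^{-2})$. With both freedoms it is $\Theta(m^{-5/2})$. We also show that any $m$ nonzero proper losses can unanimously prefer a calibrated scorer whose AUC is lower by order $1/m$, and that this order is tight. The rate for fixed losses extends to the partial AUC and the $p$-norm push of the interpolated ROC curve. For the optimally rescored pairwise logistic risk, all four rates become $\exp(-\Theta(\sqrt m))$.

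**Keywords:** bipartite ranking, proper losses, AUC, $f$-divergences, lower bounds

## 1. The Problem of Expressing the AUC Through Proper Losses

A scorer assigns a number to each instance, and is calibrated if these numbers are the conditional probabilities of a positive label given the score. In class-probability estimation, such a scorer is judged by its risk under a proper loss. In bipartite ranking, it is judged by its AUC. Menon and Williamson (2016) connect the two criteria in three ways:

- ROC dominance between calibrated scorers implies dominance under every proper loss (their Proposition 13).
- Following Hand (2009), the AUC is an affine function of a proper risk whose weight function is the scorer's own score density (their Corollary 26).
- The Bayes-optimal AUC is an affine function of an $f$-divergence between products of the class-conditional distributions (their Corollary 34).

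The first connection involves all proper losses. The second uses a different loss for each scorer, which is why Hand calls the AUC incoherent. The third passes from instances to pairs. One might hope that a few well-chosen losses on single instances would serve instead.

We show that no finite collection determines the AUC exactly, and find how close $m$ losses can come. Throughout, scorers are calibrated, the base rate is known, and risks are observed exactly. We call a collection of losses a *panel*. Table 1 lists the main rates, each of which is tight up to absolute constants.

| Panel of $m$ proper losses | Optimal AUC error | Losses needed for error $\epsilon$ | Reference |
|---|---|---|---|
| Fixed | $m^{-3/2}$ | $\epsilon^{-2/3}$ | §4.1, §4.2 |
| Adaptive | $m^{-2}$ | $\epsilon^{-1/2}$ | §5.1, §5.2 |
| Random | $m^{-2}$ | $\epsilon^{-1/2}$ | §5.1, §5.3 |
| Adaptive and random | $m^{-5/2}$ | $\epsilon^{-2/5}$ | §5.1, §5.3 |

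Table 1: Worst-case error over calibrated scorers, in root mean square for random panels.

Our results are as follows.

- For every fixed panel, we construct two scorers with identical risks whose AUCs differ by at least $m^{-3/2}/400$ (§4.1). A panel built from polynomials over finite fields attains this order (§4.2).
- Unanimous preference by a panel gives a weaker guarantee than the values of its risks. The best such guarantee has order $1/m$ (§4.3).
- Adaptivity and randomness each improve the error by a factor of order $\sqrt m$, and the two gains multiply (§5). The same rates govern the recovery of the Bayes-optimal AUC from $f$-divergences (§5.4).
- The rate $m^{-3/2}$ also holds for weighted areas that emphasise the head of the ranked list (§6.1). In contrast, $\Theta(\log^2(1/\epsilon))$ losses are necessary and sufficient for the optimally rescored logistic bipartite risk (§6.2).

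## 2. Preliminary Definitions and Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. An unmarked norm is Euclidean, $\delta_u$ is the unit mass at $u$, and $|\nu|$ is the total variation measure of $\nu$. ROC curves are linearly interpolated, so a tie contributes $1/2$ to the AUC.

### 2.1 Proper Losses and Calibrated Scorers

Let $D$ be a distribution over instances and binary labels, with class-conditional distributions $P,Q$ and base rate $\pi\in(0,1)$. A scorer $s$ is *calibrated* if $\mathbb P[\mathsf Y=1\mid s(\mathsf X)]=s(\mathsf X)$.

A loss $\lambda$ is *proper* if predicting the true probability minimises its conditional expectation. We impose the regularity conditions of Menon and Williamson (2016, §2.7). The conditional Bayes risk
$$L(u)=u\lambda_1(u)+(1-u)\lambda_{-1}(u)$$
is then continuous and concave, with $L(0)=L(1)=0$. Every such function arises from a proper loss, which is strictly proper if $L$ is strictly concave, and can be taken bounded if $L$ is Lipschitz (Savage, 1971). The weight $w=-L''$ is a nonnegative measure, and
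$$L(u)=\int K(c,u)\,w(dc),\qquad K(c,u)=\min(c,u)-cu. \tag{1}$$
Here $K(c,\cdot)$ is the conditional Bayes risk of the cost-sensitive loss with cost $c$.

If a calibrated scorer has score distribution $\mu$, its risk under $\lambda$ is $\int L\,d\mu$. Its *cost curve* is
$$C_\mu(c)=\int K(c,u)\,\mu(du).$$
We use the same notation when $\mu$ is a signed measure.

### 2.2 Panels and Their Errors

**Definition 1** A *protocol of size $m$* knows $\pi$, observes the risks of an unknown calibrated scorer under $m$ proper losses, and outputs a number $\widehat A$. It is *adaptive* if each loss may depend on the preceding risks. It is *random* if the losses and output may depend on a random seed, independent of the scorer. It is *fixed* if it has neither freedom. All choices are measurable. The error of a protocol is
$$\sup_{D,s}\Big(\mathbb E\big[(\widehat A-\mathrm{AUC}(s;D))^2\big]\Big)^{1/2},$$
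where $D$ has base rate $\pi$, $s$ is calibrated for $D$, and the expectation is over the seed. The infimal errors for the four kinds of protocol are $e_m^{\rm fix}$, $e_m^{\rm ad}$, $e_m^{\rm ran}$ and $e_m^{\rm ad,ran}$.

The base rate turns out to play no role.

**Lemma 2** *The four errors do not depend on $\pi$. For $\pi=1/2$, the score distributions of calibrated scorers are exactly the probability measures on $[0,1]$ with mean $1/2$. All of them occur for a single distribution $D$.*

**Proof** Define $u'$ by
$$\frac{u'}{1-u'}=\frac{1-\pi}{\pi}\cdot\frac{u}{1-u}.$$
This increasing bijection turns a scorer calibrated for $(P,Q,\pi)$ into one calibrated for $(P,Q,1/2)$, with the same ROC curve. The assignments $\lambda'_1(u')=2\pi\lambda_1(u)$ and $\lambda'_{-1}(u')=2(1-\pi)\lambda_{-1}(u)$ give a bijection of proper losses that preserves risks.

For $\pi=1/2$, calibration forces the mean score to be $1/2$. Conversely, let $\mathsf X$ be uniform on $[0,1]$, with a positive label exactly when $\mathsf X\le1/2$. Given $\mu$ with mean $1/2$, choose $s$ to have law $2u\,\mu(du)$ on the positives and $2(1-u)\,\mu(du)$ on the negatives. This scorer is calibrated and has law $\mu$. ∎

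From now on we take $\pi=1/2$ and write $\mathrm{AUC}(\mu)$. Any nonnegative measure on $(0,1)$ with mass at most $1/2$ becomes a probability measure with mean $1/2$ on adding suitable atoms at $0$ and $1$. We call the result its *completion*.

A *probe* is an integral $\int\psi\,d\mu$, where $\psi$ is continuous and piecewise linear with $\psi(0)=\psi(1)=0$.

**Lemma 3** *Every probe is the difference of the risks under two bounded, strictly proper losses.*

**Proof** Split $-\psi''$ into its positive and negative parts, and apply Equation 1. This writes $\psi$ as a difference of two concave Lipschitz functions vanishing at $0$ and $1$. Add $u(1-u)$ to both. ∎

For upper bounds it therefore suffices to count probes.

## 3. The AUC as a Quadratic Form

Proper risks are linear in $\mu$, while the AUC is quadratic. We give one representation of this quadratic for use in upper bounds, and one for lower bounds.

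### 3.1 A Multiscale Representation

The *hat* on an interval is the function that equals $1$ at its midpoint, is linear on each half, and vanishes at the endpoints and outside. For $j\ge0$ and $0\le k<2^j$, let $H_{jk}$ be the hat on $[k2^{-j},(k+1)2^{-j}]$. Put $z_{jk}=\int H_{jk}\,d\mu$. Each vector $z_j=(z_{jk})_k$ is nonnegative and satisfies $\|z_j\|_1\le1$.

**Lemma 4** *For every probability measure $\mu$ on $[0,1]$ with mean $1/2$,*
$$C_\mu=\sum_{j,k}2^{-j-2}z_{jk}H_{jk},\qquad 1-\mathrm{AUC}(\mu)=2\int C_\mu\,d\mu=\sum_{j\ge0}2^{-j-1}\|z_j\|^2. \tag{2}$$

**Proof** The scores of a positive and a negative have joint law $4u(1-v)\,\mu(du)\,\mu(dv)$. For $u\le v$ we have $u(1-v)=K(u,v)$. Symmetrising, with ties counted as one half, gives $1-\mathrm{AUC}(\mu)=2\iint K\,d\mu\,d\mu$.

The indicator of $[0,u]$ has mean $u$ and Haar coefficients $2^{-j/2-1}H_{jk}(u)$. Parseval's identity gives
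$$K(c,u)=\sum_{j,k}2^{-j-2}H_{jk}(c)H_{jk}(u).$$
Integrate this nonnegative series in one or both variables. ∎

By symmetry of $K$, we also have
$$\mathrm{AUC}(\mu_1)-\mathrm{AUC}(\mu_2)=2\int(C_{\mu_2}-C_{\mu_1})\,d(\mu_1+\mu_2). \tag{3}$$

### 3.2 Local Perturbations

Given $N\ge1$, put $h=1/(4N)$. Split $[1/4,3/4]$ into $N$ intervals of length $2h$, with midpoints $c_k$ and hats $T_k$. Define
$$\nu_k=\delta_{c_k}-\tfrac12(\delta_{c_k-h}+\delta_{c_k+h}).$$
This measure has zero mass and zero first moment. Adding a multiple of it pools some mass from two nearby scores.

**Lemma 5** *We have $C_{\nu_k}=(h/2)T_k$. If $\mu$ and $\mu+\sum_kx_k\nu_k$ are probability measures with mean $1/2$, then*
$$\mathrm{AUC}\Big(\mu+\sum_kx_k\nu_k\Big)=\mathrm{AUC}(\mu)-2h\sum_kx_k\int T_k\,d\mu-h\|x\|^2. \tag{4}$$

**Proof** The function $K(c,\cdot)$ is linear apart from a slope change of $-1$ at $c$, which gives the first claim. For the second, expand the quadratic in Equation 2. The integral $\int T_k\,d\nu_l$ equals $1$ if $k=l$, and $0$ otherwise. ∎

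### 3.3 Relation to Existing Work

The identity $1-\mathrm{AUC}=2\int C_\mu\,d\mu$ is Hand's (2009) representation, with weight $w=\mu$; see also Hernández-Orallo et al. (2012). The series for $K$ is the classical Lévy–Ciesielski expansion of the Brownian bridge covariance. Definition 1 follows the model of information-based complexity (Traub et al., 1988).

## 4. Fixed Panels

We first require the same losses to be used for every scorer.

### 4.1 Scorers That a Panel Cannot Distinguish

**Proposition 6** *For any $m\ge1$ proper losses, there are two scorers, calibrated for a common distribution, that have equal risks under every loss and AUCs differing by at least $m^{-3/2}/400$.*

**Proof** Take $N=2m$, and let $L_1,\dots,L_m$ be the conditional Bayes risks. The subspace
$$W=\Big\{x\in\mathbb R^N:\ \sum_lx_l\int L_i\,d\nu_l=0\text{ for all }i\Big\}$$
has dimension at least $N/2$. Its orthogonal projector therefore has a diagonal entry of at least $1/2$. The corresponding column has norm at most $1$. Dividing it by $\sqrt N$ gives $x\in W$ with
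$$\|x\|_1\le1,\qquad\|x\|_\infty\ge\frac1{2\sqrt N}.$$
Change sign if necessary, and choose $k$ with $x_k=\|x\|_\infty$.

For $0<\varepsilon\le1/8$, let $\mu_0$ be the completion of $\frac14\delta_{c_k}+\varepsilon\sum_l|x_l||\nu_l|$. Then
$$\mu_\pm=\mu_0\pm\varepsilon\sum_lx_l\nu_l \tag{5}$$
are probability measures with mean $1/2$. They have the same $m$ risks, since $x\in W$. By Equation 4,
$$\mathrm{AUC}(\mu_-)-\mathrm{AUC}(\mu_+)=4h\varepsilon\Big(\frac{x_k}4+\varepsilon\sum_lx_l|x_l|\Big)\ge4h\varepsilon x_k\Big(\frac14-\varepsilon\Big).$$
At $\varepsilon=1/8$, this is at least $hx_k/16\ge N^{-3/2}/128\ge m^{-3/2}/400$. Lemma 2 supplies the scorers. ∎

Cost-sensitive losses do worse. With $N=m+1$, one interval contains none of the $m$ costs in its interior. We may then take $x$ to be a standard basis vector, and the gap becomes at least $1/(64(m+1))$.

### 4.2 An Optimal Panel

To reach the rate of Proposition 6, each loss will combine many separate ranges of costs.

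**Proposition 7** *We have $e_m^{\rm fix}\asymp m^{-3/2}$. The upper bound is attained by bounded, strictly proper losses, with an estimate that is a quadratic polynomial in their risks. The same risks determine $C_\mu$ to within $O(m^{-3/2})$ in the uniform norm.*

**Proof** The lower bound follows from Proposition 6. For the upper bound, it suffices to obtain error $O(2^{-3J/2})$ from $O(2^J)$ probes, for each even $J\ge2$.

For $j<J$, probe every coordinate of $z_j$. For $J\le j<3J/2$, choose a prime
$$q_j\in[2^{J-j/2},2^{J-j/2+1}].$$
Since $q_j^6\ge2^j$, we can assign to the indices $k$ distinct polynomials $f_k$ of degree at most five over $\mathbb F_{q_j}$. For each $a,b\in\mathbb F_{q_j}$, probe
$$y_{jab}=\sum_{k:\,f_k(a)=b}z_{jk}.$$
The total number of probes is at most $2^J+\sum_jq_j^2\le9\cdot2^J$.

Set $\hat z_{jk}=q_j^{-1}\sum_ay_{j,a,f_k(a)}$. Two of the polynomials agree at no more than five points, and $\|z_j\|_1\le1$. Hence
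$$0\le\hat z_{jk}-z_{jk}\le\frac5{q_j},\qquad \frac1{q_j}\sum_{a,b}y_{jab}^2=\langle z_j,\hat z_j\rangle\in\Big[\|z_j\|^2,\ \|z_j\|^2+\frac5{q_j}\Big].$$
Substitute these estimates into Equation 2, and discard the levels $j\ge3J/2$. For both the AUC and the cost curve, the error is at most
$$\sum_{j\ge J}2^{-j-1}\cdot5\cdot2^{j/2-J}+\sum_{j\ge3J/2}2^{-j-1}\lesssim2^{-3J/2}.\qquad∎$$

### 4.3 Unanimous Preferences

By Equation 3, a calibrated scorer that is at least as good as another under every proper loss has at least as large an AUC. With only $m$ losses, this implication fails by the following amount.

**Proposition 8** *For any $m$ nonzero proper losses, there are scorers $s_1,s_2$, calibrated for a common distribution, such that $s_2$ has strictly smaller risk under every loss, yet*
$$\mathrm{AUC}(s_1)-\mathrm{AUC}(s_2)\ge\frac1{2304\,m}.$$
*Conversely, there are $m$ cost-sensitive losses with the following property. If $s_1,s_2$ are calibrated and $s_2$ has no larger risk under any of them, then $\mathrm{AUC}(s_1)-\mathrm{AUC}(s_2)\le2/(m+1)$.*

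**Proof** Take $N=9m$. For a nonzero loss, $L(1/2)>0$. Since $K(c,1/2)\ge1/8$ on $[1/4,3/4]$, Equation 1 and Lemma 5 give
$$\sum_k\int L\,d\nu_k=\frac h2\sum_k\int T_k\,dw\le4hL(1/2).$$
The summands on the left are nonnegative, so at most eight of them reach $hL(1/2)/2$. Thus some $k$ satisfies $\int L\,d\nu_k<hL(1/2)/2$ for all $m$ losses. Put
$$\gamma=\nu_k-\frac h2\Big(\delta_{1/2}-\frac{\delta_0+\delta_1}2\Big).$$
Then $\int L\,d\gamma<0$ for every loss in the panel.

Let $\mu_0$ be the completion of $\frac18(|\nu_k|+\frac h2\delta_{1/2})$. Its mass on $(0,1)$ is at most $3/8$, so each endpoint atom is at least $1/8$. Thus $\mu_1=\mu_0-\gamma/8$ and $\mu_2=\mu_0+\gamma/8$ are probability measures with mean $1/2$, and the panel strictly prefers $\mu_2$. However, Equation 3 gives
$$\mathrm{AUC}(\mu_1)-\mathrm{AUC}(\mu_2)=\frac h2\int\big(T_k-K(\cdot,1/2)\big)\,d\mu_0\ge\frac h2\Big(\frac18-\frac14\cdot\frac38\Big)=\frac1{2304\,m}.$$

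For the converse, use the costs $i/(m+1)$ for $1\le i\le m$. The function $C_{\mu_2}-C_{\mu_1}$ is $1$-Lipschitz, because its derivative is a difference of distribution functions. It is nonpositive at these costs and vanishes at $0$ and $1$. It is therefore at most $1/(2m+2)$ everywhere. Now apply Equation 3. ∎

### 4.4 Relation to Existing Work

The comparison of calibrated scorers under all proper losses goes back to DeGroot and Fienberg (1983). Recovery of the AUC from binned data is studied by Cormode and Markov (2023) and Xu and Tan (2026). We know of no earlier optimal rate for arbitrary panels of proper losses.

The tools above are classical. The exponent $3/2$ for recovering a whole function occurs in the theory of widths of Sobolev classes (Kashin, 1977). The polynomial matrices are those of DeVore (2007), and Nelson et al. (2014) use such matrices for deterministic estimation of inner products. The projector argument is related to the bound of Welch (1974). Proposition 6 shows that the single number AUC is as hard to recover as the whole cost curve: a large atom of the score distribution can be placed exactly where that curve is least well determined.

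## 5. Adaptive and Random Panels

The scorers in Proposition 6 exploit a weakness of a panel known in advance. We now find how much is gained by adapting the panel to the scorer, or by drawing it at random.

### 5.1 Upper Bounds

We use the following theorem of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le r\le M$, there is an $r\times M$ matrix such that every $v$ in its kernel satisfies
$$\|v\|^2\lesssim\frac{\log(eM/r)}r\,\|v\|_1^2. \tag{6}$$

**Proposition 9** *We have $e_m^{\rm ad}\lesssim m^{-2}$, $e_m^{\rm ran}\lesssim m^{-2}$ and $e_m^{\rm ad,ran}\lesssim m^{-5/2}$. Bounded, strictly proper losses suffice. In each adaptive protocol, only two losses depend on earlier answers.*

**Proof** Let $n=2^J$. We use $O(n)$ probes. Probe all coordinates at levels $j<J$. For $J\le j<3J$, apply to $z_j$ a matrix from Equation 6 with $\lceil2^{(3J-j)/2}\rceil$ rows. Among the vectors in the unit $\ell_1$ ball that give the same answers, let $\hat z_j$ have least Euclidean norm. Then
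$$\|z_j-\hat z_j\|^2\lesssim n^{-1}(1+j-J)\,2^{(j-J)/2}.$$
Let $x$ concatenate the vectors $2^{-(j+1)/2}z_j$ for $J\le j<3J$, and define $\hat x$ likewise. Summing over levels gives
$$\|x\|,\ \|\hat x\|\le n^{-1/2},\qquad\|x-\hat x\|\lesssim n^{-1}.$$
The levels $j\ge3J$ contribute at most $n^{-3}$ to Equation 2, so it remains to estimate $\|x\|^2$.

*Adaptive panel.* Make the further probe $\langle\hat x,x\rangle$. In the identity
$$\|x\|^2=2\langle\hat x,x\rangle-\|\hat x\|^2+\|x-\hat x\|^2, \tag{7}$$
only the last term is unknown, and it is $O(n^{-2})$.

*Random panel.* Instead, probe $\langle g_i,x\rangle$ for $n$ independent standard Gaussian vectors $g_i$. For fixed vectors $a,b$, the statistic
$$S(a,b)=\frac1n\sum_i\langle g_i,a\rangle\langle g_i,b\rangle$$
has mean $\langle a,b\rangle$ and variance at most $2\|a\|^2\|b\|^2/n$. The vector $\hat x$ does not depend on the $g_i$. Hence $\|\hat x\|^2+S(x-\hat x,x+\hat x)$, which can be computed from the answers, is unbiased for $\|x\|^2$ with variance $O(n^{-4})$.

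*Adaptive and random panel.* Make both kinds of probe, and estimate the last term of Equation 7 by $S(x-\hat x,x-\hat x)$. This estimate is unbiased, with variance $O(n^{-5})$. ∎

### 5.2 A Lower Bound for Adaptive Panels

For $\xi\in[-1,1]^N$, let $\mu_\xi$ be the completion of $h\sum_k(|\nu_k|+\xi_k\nu_k)$. Every proper risk is an affine function of $\xi$. Writing $\mathbf 1$ for the vector of ones, Equation 4 gives
$$\mathrm{AUC}(\mu_\xi)=\text{constant}-h^3\|\xi+\mathbf 1\|^2. \tag{8}$$

**Proposition 10** *We have $e_m^{\rm ad}\gtrsim m^{-2}$.*

**Proof** Take $N=2m$, and run the protocol at $\xi=0$. Let $W$ be the common kernel of the linear parts of its queries. Choose an extreme point $\xi$ of $W\cap[-1,1]^N$.

At most $m$ coordinates of $\xi$ lie in $(-1,1)$. Otherwise a nonzero vector of $W$ would be supported on those coordinates, contradicting extremality. Hence $\|\xi\|^2\ge m$.

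The protocol asks the same questions and receives the same answers at $0$, $\xi$ and $-\xi$. But
$$2\,\mathrm{AUC}(\mu_0)-\mathrm{AUC}(\mu_\xi)-\mathrm{AUC}(\mu_{-\xi})=2h^3\|\xi\|^2\gtrsim m^{-2}.$$
Its error at one of the three points is therefore $\gtrsim m^{-2}$. ∎

### 5.3 Lower Bounds for Random Panels

For random panels we place a prior on $\xi$. Scaling a Gaussian prior to fit in the cube would lose logarithmic factors. The next lemma works directly with a bounded prior.

**Lemma 11** *Let $N\ge2m$. Let $\xi\in[-1,1]^N$ have independent coordinates, each with density proportional to $(1-t^2)^4$. Let $\mathcal F$ be generated by $m$ linear measurements of $\xi$, each chosen measurably from the preceding answers. Then:*

*(a) $\sum_k\mathbb E\operatorname{Var}(\xi_k\mid\mathcal F)\gtrsim N$.*

*(b) If $q$ is a quadratic polynomial with $\kappa I\preceq\nabla^2q\preceq I$ for some $\kappa>0$, then $\mathbb E\operatorname{Var}(q(\xi)\mid\mathcal F)\gtrsim\kappa^4N$.*

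**Proof** Write the joint density as $p\propto e^{-V}$, where $V(\xi)=-4\sum_k\log(1-\xi_k^2)$. The Hessian of $V$ is diagonal and positive. Direct integration gives
$$\mathbb E\|\nabla V\|^2\lesssim N,\qquad\mathbb E\operatorname{tr}\nabla^2V\lesssim N. \tag{9}$$

*The conditional law.* We may assume that the measurement vectors are orthonormal, by applying Gram–Schmidt and replacing redundant measurements with new ones. Complete them measurably to an orthonormal basis. The resulting change of coordinates preserves Lebesgue measure by Fubini's theorem, since each step applies an orthogonal map to the remaining coordinates that depends only on the preceding ones.

Given $\mathcal F$, the vector $\xi$ therefore has density proportional to $p$ on an affine subspace $A$. Its direction space $W$ has dimension $N-m$. Write $\mathbb E_A$ for the conditional expectation, and put $\bar\xi=\mathbb E_A\xi$.

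*Integration by parts.* For a smooth field $v:A\to W$, put
$$Z_v=\langle v,\nabla V\rangle-\operatorname{div}v,$$
where derivatives of $v$ are taken along $A$. For smooth $f$, we claim that
$$\mathbb E_A[fZ_v]=\mathbb E_A\langle\nabla f,v\rangle,\qquad \mathbb E_AZ_v^2=\mathbb E_A\big[\operatorname{tr}((Dv)^2)+v^\top\nabla^2V\,v\big]. \tag{10}$$
The first identity follows by integrating the divergence of $pfv$. It also holds for $f=Z_v$, because $pZ_vv=-v\operatorname{div}(pv)$ is continuously differentiable with compact support. Thus
$$\mathbb E_AZ_v^2=\mathbb E_A\big[v^\top\nabla^2V\,v+\langle(Dv)v,\nabla V\rangle-\langle v,\nabla\operatorname{div}v\rangle\big].$$
Apply the first identity with $f=1$ to the field $(Dv)v$. It shows that the middle term has the same expectation as $\operatorname{tr}((Dv)^2)+\langle v,\nabla\operatorname{div}v\rangle$. This proves Equation 10.

*Part (a).* For a unit vector $e\in W$, take $v=e$ and $f=\langle e,\xi-\bar\xi\rangle$. Summing over an orthonormal basis of $W$ gives $\mathbb E\langle\xi-\bar\xi,\nabla V\rangle=N-m$. Cauchy–Schwarz and Equation 9 now give
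$$\mathbb E\|\xi-\bar\xi\|^2\gtrsim N.$$

*Part (b).* Let $v(\xi)$ be the Euclidean projection of $\nabla q(\xi)$ onto the convex set $B=W\cap[-1,1]^N$. This field is $1$-Lipschitz, and all its coordinates lie in $[-1,1]$. Mollification along $A$ preserves both properties. Apply Equation 10 and Cauchy–Schwarz to the mollified fields, with $f=q-\mathbb E_Aq$. Passing to the limit gives
$$\big(\mathbb E_A\langle\nabla q,v\rangle\big)^2\le\operatorname{Var}(q\mid\mathcal F)\,\big(N+\mathbb E_A\operatorname{tr}\nabla^2V\big).$$
A second application of Cauchy–Schwarz, with Equation 9, yields
$$\big(\mathbb E\langle\nabla q,v\rangle\big)^2\lesssim N\,\mathbb E\operatorname{Var}(q\mid\mathcal F). \tag{11}$$

It remains to bound the left side from below. The point $v(\xi)$ maximises $\langle\nabla q(\xi),b\rangle-\|b\|^2/2$ over $b\in B$. One admissible choice is $b=\kappa(\xi-\bar\xi)/2$. Also,
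$$\mathbb E\langle\nabla q(\xi),\xi-\bar\xi\rangle=\mathbb E\langle\nabla q(\xi)-\nabla q(\bar\xi),\xi-\bar\xi\rangle\ge\kappa\,\mathbb E\|\xi-\bar\xi\|^2.$$
Consequently, by part (a),
$$\mathbb E\langle\nabla q,v\rangle\ge\Big(\frac{\kappa^2}2-\frac{\kappa^2}8\Big)\mathbb E\|\xi-\bar\xi\|^2\gtrsim\kappa^2N.$$
Substitution into Equation 11 proves (b). ∎

**Proposition 12** *We have $e_m^{\rm ad,ran}\gtrsim m^{-5/2}$ and $e_m^{\rm ran}\gtrsim m^{-2}$.*

**Proof** The worst-case mean square error is at least its average under any prior. For each value of the seed, that average is at least the expected conditional variance of the AUC given the answers. It suffices to bound this variance for protocols without a seed.

For the first claim, take $N=2m$ and use $\mu_\xi$ with the prior of Lemma 11. Apply part (b) with $q=\|\xi+\mathbf 1\|^2/2$. By Equation 8, the expected conditional variance is $\gtrsim h^6N\asymp m^{-5}$.

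For the second claim, let $N\ge2m$. Draw $k$ uniformly from $\{1,\dots,N\}$, independently of $\xi$, and use the completion of
$$\frac14\delta_{c_k}+\frac h2\sum_l(|\nu_l|+\xi_l\nu_l).$$
By Equation 4, its AUC is
$$a_k-\frac{h^2}4\xi_k-\frac{h^3}4\|\xi+\mathbf 1\|^2,$$
where $a_k$ does not depend on $\xi$.

Reveal $k$ along with the answers. The panel is not adaptive, so the remaining information consists of $m$ linear measurements of $\xi$ that do not depend on $k$. By Lemma 11(a), the expected conditional variance of $\xi_k$, averaged over $k$, is $\gtrsim1$. The last term of the AUC has standard deviation $O(h^3\sqrt N)$. By the triangle inequality, the root mean square error is at least
$$cN^{-2}-CN^{-5/2}$$
for absolute constants $c,C>0$. Take $N=\max(2m,N_0)$, with $N_0$ a sufficiently large constant. ∎

This completes the proof of the rates in Table 1.

### 5.4 Consequences for $f$-Divergences

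The Bayes-optimal AUC equals $\frac12+\frac14\|P\times Q-Q\times P\|_1$ (Menon and Williamson, 2016, §6.2). The next result measures the cost of avoiding the product measures.

**Corollary 13** *The four rates in Table 1 are also optimal for estimating $\|P\times Q-Q\times P\|_1$ from the exact values of $m$ $f$-divergences between $P$ and $Q$.*

**Proof** Let $\mu$ be the law of the class probability at base rate $1/2$. Every measure with mean $1/2$ arises in this way, by taking the instance to be its own class probability. An $f$-divergence equals $\int\varphi\,d\mu$, where
$$\varphi(u)=2(1-u)f\big(u/(1-u)\big)$$
is extended to the endpoints by its limits. If both limits are finite, $\varphi$ is an affine function minus a conditional Bayes risk, and every conditional Bayes risk occurs in this way. If a limit is infinite, the divergence is infinite on all the laws used in Propositions 6, 10 and 12, since they have atoms at both endpoints. Such a query gives no information. ∎

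### 5.5 Relation to Existing Work

Reid and Williamson (2011) observe that the maximal AUC is not itself an $f$-divergence. Corollary 13 gives sharp rates for arbitrary functions of $m$ divergences.

An adaptive rate of $m^{-2}$ is familiar from sandwich algorithms for convex functions (Rote, 1992), which proceed by repeated refinement. The statistic $S$ is a Gaussian version of the sketch of Alon et al. (1999). Lower bounds for random linear measurements commonly use Gaussian priors (Heinrich, 1992). Kunsch et al. (2024) study the gain from adaptivity in randomised recovery of vectors.

Lemma 11(a) is a Bayesian Cramér–Rao argument (Van Trees, 1968), and the identities in Equation 10 are standard. We have not seen elsewhere the projected field used in part (b), which is what removes the logarithmic loss.

## 6. Other Measures of Ranking Performance

We now turn to two families studied by Menon and Williamson (2016): measures for ranking the best instances, and bipartite risks with a general loss.

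### 6.1 Weighted Areas

Let $\Omega_\mu\subseteq[0,1]^2$ be the region under the interpolated ROC curve, with false positive rate $\alpha$ and true positive rate $\beta$. A *weighted area* is an integral $\iint_{\Omega_\mu}G$. The indicator $G=\mathbb 1\{\alpha\le\alpha_0\}$ gives the partial AUC. For $p\ge1$, the choice $G=p(1-\beta)^{p-1}$ gives one minus the $p$-norm push risk of the interpolated curve.

**Proposition 14** *Let $G\ge0$ be bounded and measurable. Suppose it is bounded away from zero on $[0,\alpha_0]\times[1/2,9/10]$ for some $\alpha_0>0$. Over calibrated scorers, the optimal error of a fixed panel for the weighted area is $\Theta(m^{-3/2})$, with constants depending on $G$. One panel attains this order for all such $G$.*

**Proof** The ROC curve of a calibrated scorer is concave, and thresholding at $c$ minimises the risk at cost $c$. Thus
$$\Omega_\mu=\{(\alpha,\beta)\in[0,1]^2:\ c\alpha+(1-c)(1-\beta)\ge2C_\mu(c)\text{ for all }c\}.$$
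Suppose $\|C_\mu-C_{\mu'}\|_\infty\le\tau$. The translate of $\Omega_\mu$ by $(2\tau,-2\tau)$, intersected with the square, lies in $\Omega_{\mu'}$. Since $\Omega_\mu$ is convex, the part of it outside this translate has area at most $4\tau$. By symmetry, the two regions differ on a set of area at most $8\tau$. Proposition 7 now gives the upper bound.

For the lower bound, pass from $\mu_-$ to $\mu_+$ in Equation 5, one index $l$ at a time. Each intermediate ROC curve is a polygon. An atom of mass $a$ at $u$ contributes the edge $2a(1-u,u)$, and edges occur in decreasing order of $u$. The step for $l$ moves only the supporting line of the edge belonging to $c_l$, so it adds or removes a trapezoid.

For $l\ne k$, Equation 4 shows that this trapezoid has area $4h\varepsilon^2x_l^2$. Together these steps change the weighted area by at most $4\|G\|_\infty h\varepsilon^2x_k$.

The step for $k$ removes a trapezoid of width at least $2h\varepsilon x_k$. Its parallel sides have endpoints within $O(\varepsilon)$ of
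$$(0,\,1-c_k/2)\quad\text{and}\quad((1-c_k)/2,\,1).$$
Since $1-c_k/2\in[5/8,7/8]$, a portion of length bounded below lies in the stated rectangle once $\varepsilon$ is small in terms of $\alpha_0$. This step reduces the weighted area by at least $c_Gh\varepsilon x_k$, for some $c_G>0$.

Choose $\varepsilon$ small enough, depending only on $G$, that this step dominates the others. The net change is at least a constant times $hx_k\gtrsim m^{-3/2}$. ∎

### 6.2 The Exponential and Logistic Bipartite Risks

For a margin loss $\ell$, define the *optimally rescored bipartite risk*
$$B_\ell(\mu)=\inf_f\ \mathbb E_{\mathsf X\sim P,\,\mathsf X'\sim Q}\ \ell\big(f(s(\mathsf X))-f(s(\mathsf X'))\big).$$
For the exponential and logistic losses, a multiple of the logit minimises the conditional risk of every pair simultaneously (Menon and Williamson, 2016, §7.4.2). Scores equal to $0$ or $1$ are handled by truncating the logit and taking a limit.

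Write $r(u)=\sqrt{u(1-u)}$ and $t(u)=\log(u/(1-u))$. Substitution gives
$$B_{\exp}(\mu)=\Big(\int2r\,d\mu\Big)^2,\qquad B_{\log}(\mu)=2\iint r(u)r(v)\,\phi(t(u)-t(v))\,\mu(du)\,\mu(dv), \tag{12}$$
where endpoint atoms contribute zero and
$$\phi(y)=e^{y/2}\log(1+e^{-y})+e^{-y/2}\log(1+e^y).$$
A single proper risk therefore determines $B_{\exp}$ exactly. The logistic loss lies between this case and the AUC.

**Proposition 15** *For each of the four kinds of protocol, the optimal error in estimating $B_{\log}$ over calibrated scorers lies between $ce^{-C\sqrt m}$ and $Ce^{-c\sqrt m}$, for absolute constants $c,C>0$.*

**Proof** For $0<\operatorname{Re}z<1$, we have $\int_0^\infty x^{-z-1}\log(1+x)\,dx=\pi/(z\sin\pi z)$, where $\pi$ now denotes the circle constant. Hence $\phi$ has Fourier transform
$$\hat\phi(\omega)=\frac{\pi}{(1/4+\omega^2)\cosh\pi\omega}.$$

*Upper bound.* For an integer $R\ge1$, consider the periodisation
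$$\phi_R(y)=\sum_{l\in\mathbb Z}\phi(y+lR)=\frac1R\sum_{j\in\mathbb Z}\hat\phi(2\pi j/R)\,e^{2\pi ijy/R}.$$
Truncating the Fourier series to $|j|\le R^2$ has uniform error $O(e^{-R})$. For $y=t(u)-t(v)$, we have $0\le\phi(y)\lesssim e^{-|y|/3}$ and $r(u)r(v)\le e^{-|y|/2}$. Treating $|y|\le R/2$ and $|y|>R/2$ separately gives
$$r(u)r(v)\,|\phi_R(y)-\phi(y)|\lesssim e^{-R/6}.$$
Thus $O(R^2)$ integrals of the functions $r\cos(\omega t)$ and $r\sin(\omega t)$ determine $B_{\log}$ to within $O(e^{-R/6})$.

The second derivative of each such function is at most $(1+4\omega^2)|r''|$ in absolute value. Adding $(2+4\omega^2)r$ makes it concave. Each integral is therefore a difference of two proper risks. Take $R\asymp\sqrt m$.

*Lower bound.* Let $N=2m$, and define $u_k$ by $t(u_k)=k/\sqrt N$ for $1\le k\le N$. Put $\varepsilon=e^{-\sqrt N/2}/(8N)$. For $\xi\in[-1,1]^N$, the measure
$$\sum_k\frac{\varepsilon(1+\xi_k)}{r(u_k)}\,\delta_{u_k}$$
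has mass at most $1/2$. The proper risks of its completion are affine in $\xi$. By Equation 12,
$$B_{\log}=2\varepsilon^2(\xi+\mathbf 1)^\top\Gamma(\xi+\mathbf 1),\qquad\Gamma_{kl}=\phi\big((k-l)/\sqrt N\big).$$
The operator norm of $\Gamma$ is $O(N)$. On the other hand, restricting the following integral to $|\omega|\le\pi\sqrt N$ gives
$$x^\top\Gamma x=\frac1{2\pi}\int\hat\phi(\omega)\Big|\sum_kx_ke^{i\omega k/\sqrt N}\Big|^2d\omega\ge\sqrt N\,\hat\phi(\pi\sqrt N)\,\|x\|^2.$$
After rescaling the quadratic, Lemma 11(b) applies with $\kappa\ge e^{-O(\sqrt N)}$. As in Proposition 12, even an adaptive random protocol has error at least $e^{-O(\sqrt m)}$. ∎

### 6.3 Relation to Existing Work

The factorisation of $B_{\exp}$ is the one behind the equivalence of AdaBoost and RankBoost (Rudin and Schapire, 2009). Up to scaling, $\phi$ is the signature of the Jensen–Shannon kernel. Its transform and its approximation by periodisation appear in Vedaldi and Zisserman (2012). Proposition 15 shows that no protocol improves on the order of the resulting exponent.

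## 7. Conclusion and Future Work

For calibrated scorers, the scorer-dependent weight in Hand's representation cannot be replaced exactly by finitely many losses. Accuracy $\epsilon$ requires $\Theta(\epsilon^{-2/3})$ fixed losses, and still requires $\Theta(\epsilon^{-2/5})$ when losses may be chosen adaptively and at random. Two questions remain open.

- *Inexact risks.* Our lower bounds hold even with exact values, but our panels rely on small differences between risks. The optimal tradeoff between panel size and precision is not determined here.
- *Standard families.* Fixed cost-sensitive losses cannot attain the rate $m^{-3/2}$. We do not know whether losses from the Beta family, which Hand (2009) recommends, can attain it.
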